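\documentclass[9pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\allowdisplaybreaks

\title{\LARGE\bf Kernel-Free Lyapunov Functionals with Arbitrary Lipschitz
Densities Need Order $\sqrt{\lambda}$ Derivatives for Boundary Output
Feedback of 1-D Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gahlawat and Peet conjectured that Lyapunov methods for PDEs cannot dispense
with integral kernels. We study this question for boundary output feedback of
scalar one-dimensional parabolic PDEs with fixed polynomial coefficients and
an added reaction term $\lambda w$. We consider time-invariant functionals
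$\int_0^1F(x,w,w_x,\dots,\partial_x^kw)\,dx$, where $F$ is continuous, and
Lipschitz in $w$ and its derivatives. The density $F$ need not be quadratic,
convex, smooth or pointwise nonnegative. The main result is that the Lyapunov
conditions force $\lambda\le Ck^2$ for $k\ge1$, with $C$ independent of $F$
and of the controller, which may be nonlinear and infinite-dimensional. The
bound is tight up to the constant, because one derivative per unstable mode
suffices.
\end{abstract}

\section{INTRODUCTION}

Parabolic Partial Differential Equations (PDEs) describe quantities which
diffuse while being produced or consumed, such as the temperature in a
chemical reactor. When the production rate $\lambda$ is large, a
one-dimensional model has on the order of $\sqrt\lambda$ unstable modes. It
can still be stabilized with one actuator and one sensor at the boundary, but
the usual Lyapunov functionals for the closed loop couple distant points of
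the domain through an integral kernel. Our goal is to determine what it costs
to remove the kernel.

The question was raised by Gahlawat and Peet~\cite{GP15}, who synthesize
observer-based controllers by Sum-of-Squares (SOS) optimization over
functionals
\[
\int_0^1\!M(x)w(x)^2dx+\int_0^1\!\!\int_0^1\!w(x)K(x,\xi)w(\xi)\,d\xi\,dx .
\]
With $K=0$, the values of $\lambda$ they could certify stopped increasing
with the polynomial degree. They conjectured from this that every
Lyapunov-based method needs kernels. Further numerical evidence appears
in~\cite{GP17}.

These experiments concern only weighted $L_2$ norms. A method without kernels
could use any \emph{local} functional
\begin{equation}\label{eq:local}
V(w)=\int_0^1F\big(x,w(x),w_x(x),\dots,\partial_x^kw(x)\big)\,dx ,
\end{equation}
where $F$ might be a polynomial of high degree, a piecewise linear function or
a neural network. For scalar PDEs with fixed polynomial coefficients, and
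controllers which see the plant only through a boundary measurement, we prove
two results. a)~If $F$ is continuous, and Lipschitz in $w$ and its
derivatives, then the Lyapunov conditions imply $\lambda\le Ck^2$ for $k\ge1$
(Theorem~\ref{thm:lower}). b)~If the plant has $n\ge1$ unstable modes, then a
quadratic $F$ with $k=n$ certifies a finite-dimensional linear controller
(Theorem~\ref{thm:upper}). In this setting, therefore, the conjecture holds
for every bounded order $k$ and fails if the order may grow. Moreover,
non-quadratic densities reduce the required order by at most a constant
factor.

The main difficulty is the generality of $F$. A quartic or nonsmooth density
has no quadratic part to which linear algebra could be applied, and its
Lipschitz constant may be arbitrarily large compared with $V$. Hence even a
very accurate approximate solution of the PDE says nothing directly about
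$V$. Our approach is to use a random approximate solution, whose errors amount
to small changes in a probability density.

Kernels appear in backstepping~\cite{KS} and in the partial integral equation
framework~\cite{PIE}. The simple control Lyapunov functionals of
Karafyllis~\cite{Kar} contain products of modal coefficients, that is, kernels
of finite rank. Local functionals with quadratic densities are treated by SOS
in~\cite{VAP}, and non-quadratic densities are classical for scalar parabolic
equations~\cite{Zel}. The closest impossibility results we know concern
hyperbolic systems. Bastin and Coron~\cite{BC} and Hayat~\cite{Hay} show that
basic quadratic and basic $C^1$ Lyapunov functions require an interior
condition which no boundary feedback can remove. Our obstruction is also
interior, but the form of the density is not prescribed. We know of no
published lower bound on $k$ for~\eqref{eq:local}.

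Several tools are borrowed. Lemma~\ref{lem:G} uses the required supply of
Willems~\cite{Wil}. The weight in Section~\ref{sec:prelim} is of Carleman
type~\cite{FI}, and the comparison of transported densities is in the spirit
of Rantzer~\cite{Ran}. The controller in Section~\ref{sec:upper} is a standard
modal design~\cite{Cur,LP}, and its functional removes eigenfunctions by a
differential expression, as in Crum~\cite{Crum}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:pos} shows that
positive local functionals have nonnegative densities, and
Section~\ref{sec:prelim} constructs test functions. The lower bound is proved
in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.
Section~\ref{sec:ex} returns to the examples of~\cite{GP15}.

\section{NOTATION}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm and $|\cdot|_\infty$ for the maximum norm. We set
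$D^kw=(w,w',\dots,w^{(k)})$ and $\|w\|_{C^k}=\sup|D^kw|_\infty$. The space
$C^k_c(0,1)$ consists of the $C^k$ functions with compact support in $(0,1)$,
and $C^k_b$ of the $C^k$ functions on $\R$ with finite $C^k$ norm. For
$g\in C^k_b$, the vector of Taylor coefficients at $z$ is
\[
Jg(z)=\big(g^{(i)}(z)/i!\big)_{i=0}^k\in\R^{k+1}.
\]
The derivative of $V$ at $w$ in the direction $g$ is $V'(w)[g]$. Expectation
is denoted by $\E$ and the imaginary unit by $\iu$.

\section{PROBLEM STATEMENT}\label{sec:problem}

Fix polynomials $a,b,c$ with $a\ge\alpha>0$ on $[0,1]$. For $\lambda>0$ let
\[
\A=a(x)\partial_x^2+b(x)\partial_x+c(x)+\lambda .
\]
The plant is that of~\cite{GP15}:
\begin{equation}\label{eq:plant}
\begin{gathered}
w_t=\A w+f,\qquad w_x(0,t)=0,\\
w(1,t)=u(t),\qquad y(t)=w_x(1,t).
\end{gathered}
\end{equation}
Let $\A_0$ be $\A$ with the boundary conditions $w_x(0)=w(1)=0$, and let
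$n=n(\lambda)$ be the number of its nonnegative eigenvalues, which we call
unstable modes. By Sturm--Liouville theory,
$n(\lambda)\sim\pi^{-1}\sqrt\lambda\int_0^1a^{-1/2}dx$ as $\lambda\to\infty$.

We allow any controller of the form
\begin{equation}\label{eq:ctrl}
\dot\chi=\Gamma_1(\chi,y),\qquad u=\Gamma_2(\chi,y),
\end{equation}
where $\chi$ lies in a vector space of finite or infinite dimension and
$\Gamma_1,\Gamma_2$ vanish at $(0,0)$.

\subsection{Kernel-Free Certificates}

\begin{definition}
A \emph{local functional of order $k\ge1$} is a functional~\eqref{eq:local} in
which, for some $r>0$, $F(x,p)$ is continuous on
$[0,1]\times\{|p|_\infty\le r\}$, is Lipschitz in $p$ uniformly in $x$, and
satisfies $F(x,0)=0$.
\end{definition}

Densities without derivatives are included in the case $k=1$.

\begin{definition}\label{def:cert}
A \emph{kernel-free certificate of order $k$} is a controller~\eqref{eq:ctrl}
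and a functional $\mathcal V(w,\chi)$ on a set of closed-loop states, with the
following properties.
\begin{enumerate}
\item The set contains $(w,0)$ for all $w\in C_c^{k+2}(0,1)$ of sufficiently
small $C^k$ norm. On these states $\mathcal V(w,0)$ equals a local functional
$V(w)$ of order $k$.
\item $\mathcal V$ is positive away from the origin. For $f=0$, its lower Dini
derivative in the direction of the closed-loop vector field is nonpositive.
\end{enumerate}
\end{definition}

The definition is deliberately weak. It asks for neither coercivity nor a
decay rate, and it permits arbitrary boundary terms and arbitrary dependence
on $\chi$. For example, the functional in~\cite[Theorem~2]{GP15} has property~1
as soon as the kernel of its observer part is zero.

If $w\in C_c^{k+2}(0,1)$ and $\chi=0$, then $y=u=0$ and the closed-loop vector
field is $(\A w,0)$. Thus a certificate gives an $r>0$ such that
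\begin{equation}\label{eq:L}
V(w)>0,\qquad
\liminf_{\tau\downarrow0}\frac{V(w+\tau\A w)-V(w)}{\tau}\le0
\end{equation}
for all $w\in C_c^{k+2}(0,1)$ with $0<\|w\|_{C^k}\le r$. The lower bound uses
only~\eqref{eq:L}.

\section{POSITIVE LOCAL FUNCTIONALS}\label{sec:pos}

A positive functional may have a density which changes sign. The following
lemma, proved in the appendix, repairs this by subtracting a total derivative.

\begin{lemma}\label{lem:G}
Let $V$ be a local functional of order $k$ which satisfies the first
inequality in~\eqref{eq:L}. There are $r_1>0$ and a bounded Borel function
$G_0\ge0$ on $[\frac14,\frac34]\times\{|p|_\infty\le r_1\}$ such that
\[
V(w)=\int_{1/4}^{3/4}G_0\big(x,D^kw(x)\big)\,dx
\]
for all $w\in C^k$ supported in $[\frac14,\frac34]$ with $\|w\|_{C^k}\le r_1$.
\end{lemma}

\section{PRELIMINARY CONSTRUCTIONS}\label{sec:prelim}

We stretch $(\frac14,\frac34)$ onto the real line. Let $\gamma=\sqrt\lambda$
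and, for a small $\delta>0$ to be chosen, put
\begin{equation}\label{eq:change}
x=\tfrac12+\tfrac14\tanh\delta z,\qquad w(x)=(\cosh\delta z)^{-\gamma}g(z),
\end{equation}
with $w=0$ elsewhere. Then $\partial_x$ acts on $g$ as
\begin{equation}\label{eq:dx}
4\cosh^2(\delta z)\,\big(\delta^{-1}\partial_z-\gamma\tanh\delta z\big).
\end{equation}
Each derivative costs a factor $\cosh^2\delta z$. So if $\gamma>2k+4$, the map
$g\mapsto w$ is bounded from $C_b^l$ into $C_c^l(0,1)$ for $l\le k+2$. We keep
the symbols $V$ and $\A$ for the functional and the operator acting on $g$.
The vector $D^kw(x)$ is an invertible linear function of $Jg(z)$, with norm
bounded in $z$. Absorbing $dx/dz$ into the density of Lemma~\ref{lem:G}, we
obtain
\begin{equation}\label{eq:G}
V(g)=\int_\R G\big(z,Jg(z)\big)\,dz,\qquad G\ge0,
\end{equation}
for all small $g\in C^k_b$. Here $G(z,\cdot)$ is defined on a ball about the
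origin which does not depend on $z$.

The proofs of the next two lemmas are in the appendix. The first provides two
kinds of localized approximate solutions. One kind grows, the other
essentially only oscillates, and both can match any prescribed Taylor
coefficients.

\begin{lemma}\label{lem:packets}
There is an absolute integer constant $C_0\ge e^3$ with the following
property. Given $K\ge8$ and $\theta\in(0,1)$, there are $\delta,L_0>0$,
depending only on $a,b,c,K,\theta$, such that the statements below hold
whenever
\begin{equation}\label{eq:m}
m:=\lfloor\delta^2\sqrt\lambda\rfloor\ge L_0k .
\end{equation}
Put $\Lambda=C_0^m$ and $d=2(k+1)m$. Then $\gamma>2k+4$ and
$\Lambda\ge\max\{3^{k+1},10^3dKm\}$. There are numbers $\sigma_j>0$,
$j\in\mathbb Z$, with $\frac45\le\sigma_{j+1}/\sigma_j\le\frac54$. For each
$j$ there are a \emph{growing} and a \emph{neutral} triple $(Z,R,M)$. In each,
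$M\in\R^{d\times d}$, and $Z,R:\R^d\to C_b^{k+2}$ are linear maps, bounded
uniformly in $j$, whose values are supported in $[j-1,j+1]$. They satisfy:
\begin{enumerate}
\item[(a)] $\A Z=ZM+\sigma_jR$. The matrix $M$ is within $\sigma_j/K$ of
$\sigma_jI$ in the growing case, and within $\sigma_j/K$ of a skew-symmetric
matrix in the neutral case.
\item[(b)] For $|\eta|\le1$, at every point,
\[
|JZ\eta|+|\partial_zJZ\eta|\le\Lambda,\qquad |JR\eta|\le\Lambda\theta^m .
\]
\item[(c)] For $|z-j|\le\frac12$, the map $\eta\mapsto(JZ\eta)(z)$ has a
linear right inverse of norm at most $\Lambda$.
\end{enumerate}
\end{lemma}

The second lemma compares uniform distributions.

\begin{lemma}\label{lem:affine}
Let $\eta$ be uniform on a convex body $\B=-\B$ in $\R^D$, let
$\varphi:\R^D\to\R^D$ be affine, and let $\Gamma\ge0$ be Borel.
\begin{enumerate}
\item[(a)] If $\varphi$ is invertible and $\varphi(\B)\subset\B$, then
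$\E\Gamma(\varphi(\eta))\le|\det\varphi'|^{-1}\E\Gamma(\eta)$.
\item[(b)] If $\varphi-\mathrm{id}$ maps $\B$ into $\frac1{2D}\B$, then
$\E\Gamma(\varphi(\eta))\le4\,\E\Gamma\big((1+\frac1{2D})\eta\big)$.
\item[(c)] If $\varphi-\mathrm{id}$ maps $\B$ into $\frac12\B$, then
$\E\Gamma(\varphi(\eta))\ge3^{-D}\,\E\Gamma(\eta/2)$.
\end{enumerate}
\end{lemma}

\section{LOWER BOUND ON THE ORDER}\label{sec:lower}

The argument has three steps. We hide a growing packet under a random
background, and show that the mean of $V$ increases little while the packet
grows. We then bound the contribution of the background by averages of $G$ at
small amplitude. Finally, we steer the packet through any prescribed Taylor
coefficients of much larger amplitude. Together these steps show that $G$
decays too slowly at the origin to come from a Lipschitz density.

Fix the absolute constants $K=1+35\ln C_0$ and $\theta=C_0^{-5}e^{-K-1}$, and
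take $\delta,L_0$ from Lemma~\ref{lem:packets}. Throughout this section we
assume~\eqref{eq:L} and~\eqref{eq:m}, and we seek a contradiction. Note that
\begin{equation}\label{eq:const}
e^{(K-1)m}=\Lambda^{35},\qquad \theta^me^{(K+1)m}=\Lambda^{-5}.
\end{equation}

\begin{definition}
Let $h=\Lambda^{-6}$. A \emph{box of size $S$} is the product of an interval
of length $h^2$ in $\R$ and a ball of radius $hS$ in $\R^{k+1}$ whose center
has norm at most $S$. Let $N(S)$ be the supremum of the mean value of $G$ over
boxes of size $S$.
\end{definition}

\subsection{A Random Approximate Solution}

Fix $j\in\mathbb Z$, $s>0$ and $\xi\in\R^d$ with $|\xi|\le1$. Put
\[
T=Km/\sigma_j,\qquad \beta=1/(dT).
\]
Let $(Y,R,M)$ be the growing triple at $j$. For $|i-j|\le1$, let
$(Z_i,R_i,M_i)$ be the neutral triple at $i$, and set
\[
\Phi_i(t)=e^{t(M_i-\beta I)},\qquad H_i=\beta I .
\]
For $|i-j|\ge2$, let $(Z_i,R_i,M_i)$ be the growing triple at $i$, and set
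$\Phi_i(t)=I$ and $H_i=M_i$. By Lemma~\ref{lem:packets}(a), for $t\in[0,T]$,
\begin{equation}\label{eq:flows}
\begin{gathered}
\|\Phi_i(t)^{\pm1}\|\le e^{5m/4+1}\le\Lambda,\\
\|e^{tM}\|\le e^{(K+1)m},\qquad \|e^{-TM}\|\le\Lambda^{-35}.
\end{gathered}
\end{equation}
Let $\eta_i$, $i\in\mathbb Z$, be independent and uniform on the unit ball of
$\R^d$, and define
\begin{equation}\label{eq:W}
W(t)=sYe^{tM}\xi+s\sum_{i\in\mathbb Z}2^{-|i-j|}Z_i\Phi_i(t)\eta_i .
\end{equation}
Its defect $\Delta=\dot W-\A W$ is
\begin{equation}\label{eq:defect}
\begin{split}
\Delta={}&-s\sigma_jRe^{tM}\xi\\
&-s\sum_i2^{-|i-j|}\big(Z_i\Phi_iH_i\eta_i+\sigma_iR_i\Phi_i\eta_i\big).
\end{split}
\end{equation}
Both series converge in $C_b^{k+2}$, uniformly in the $\eta_i$, since
$\sigma_i\le(5/4)^{|i-j|}\sigma_j$.

We have $\|W(t)\|_{C^{k+2}}\le C's$, with $C'$ independent of $j,t,\xi$ and
the $\eta_i$. Hence there is an $S_0>0$ such that, if
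\[
S:=\Lambda^{33}s\le S_0,
\]
then $W(t)$ lies strictly inside the neighborhoods where~\eqref{eq:L}
and~\eqref{eq:G} hold, and $G$ is defined on all boxes of size at most $S$. We
assume this from now on. Define
\[
\Psi_i(t)=\E\int_i^{i+1}G\big(z,JW(t)(z)\big)dz,
\]
so that $\Psi(t):=\E V(W(t))=\sum_i\Psi_i(t)$.

We call $[i,i+1]$ a \emph{cell}, and denote its distance from $j$ by
$\nu=\nu(i)$. Each value $\nu\ge0$ occurs for two cells. The first term
of~\eqref{eq:W} is present only on the cells with $\nu=0$. On any cell, the
sum in~\eqref{eq:W} depends only on $\eta=(\eta_i,\eta_{i+1})$, which is
uniform on the product $\B\subset\R^{2d}$ of two unit balls. Write its
contribution to $JW$ as $\Pi(z)\eta$. By Lemma~\ref{lem:packets}(b),(c)
and~\eqref{eq:flows}, $\Pi(z)$ has a right inverse $\Pi^+(z)$, and for
$\eta\in\B$,
\begin{equation}\label{eq:Pi}
|\Pi\eta|+|\partial_z\Pi\eta|\le2\Lambda^2\,2^{-\nu}s,\qquad
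\|\Pi^+\|\le\frac{2\Lambda^2}{2^{-\nu}s}.
\end{equation}

\subsection{Three Estimates}

\begin{lemma}\label{lem:growth}
We have
\[
\Psi(T)\le e^3\Big(\Psi(0)+3dT\sum_{\nu(i)\ge1}\sigma_i
\sup_{t\le T}\Psi_i(t)\Big).
\]
\end{lemma}

\begin{proof}
Fix $t$. Since $\Pi(z)$ is onto, $JW(z)$ has an absolutely continuous law for
each $z$. By the theorems of Rademacher and Fubini, almost surely $F(x,\cdot)$
is differentiable at the point determined by $W$ for almost every
$x\in(\frac14,\frac34)$. In that event $V'(W)[\cdot]$ exists and is a linear
functional on $C^k_b$, bounded by the Lipschitz constant of $V$. The function
$\Psi$ is Lipschitz, and dominated convergence and~\eqref{eq:L} give
\begin{equation}\label{eq:Psidot}
\dot\Psi=\E V'(W)[\dot W]\le\E V'(W)[\Delta].
\end{equation}

We now express $\Delta$, point by point, as a motion of $\eta$. Let
$z\in[i,i+1]$, and let $\rho(\eta)$ be the contribution to $J\Delta(z)$ of the
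terms of~\eqref{eq:defect} which contain $R$, $R_i$ or $R_{i+1}$. It is affine
in $\eta$. By Lemma~\ref{lem:packets}(b) and~\eqref{eq:flows},
\[
|\rho(\eta)|\le4\sigma_i\Lambda^2\theta^me^{(K+1)m}\,2^{-\nu}s
\quad\text{on }\B .
\]
Thus $J\Delta(z)=\Pi(z)v(\eta)$ for the affine vector field
\[
v(\eta)=-(H_i\eta_i,H_{i+1}\eta_{i+1})+v_1(\eta),\qquad v_1=\Pi^+(z)\rho .
\]
By~\eqref{eq:const} and~\eqref{eq:Pi},
\[
\sup_\B|v_1|\le\frac{8\sigma_i}{\Lambda}\le\frac{\sigma_i}{100\,dKm}.
\]

Let $l\in\{i,i+1\}$. If $|l-j|\le1$, then $H_l=\beta I$ with
$\beta=\sigma_j/(dKm)$, and $\sigma_i\le2\sigma_j$. Otherwise the symmetric
part of $H_l$ is at least $\frac78\sigma_lI$. In both cases the symmetric part
of $H_l$ exceeds $2\sup_\B|v_1|$. Therefore $\eta\mapsto\eta+\tau v(\eta)$
maps $\B$ into itself for small $\tau>0$, uniformly on the cell.

Next, $|\operatorname{div}v_1|\le2d\sup_\B|v_1|$. Adding the traces of $H_i$
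and $H_{i+1}$ gives $-\operatorname{div}v\le\omega_i$, where
\[
\omega_i=3/T\ \text{ if }\nu(i)=0,\qquad
\omega_i=3d\sigma_i\ \text{ if }\nu(i)\ge1 .
\]
Lemma~\ref{lem:affine}(a) now yields, uniformly on the cell,
\begin{equation}\label{eq:transport}
\E G(z,JW+\tau J\Delta)\le\big(1+\tau\omega_i+O(\tau^2)\big)\E G(z,JW).
\end{equation}

To sum over the cells, we truncate. For $q\ge1$, obtain $\Delta_q$
from~\eqref{eq:defect} by deleting the $R_i$ terms with $|i-j|>q$ and the
$H_i$ terms with $|i-j|>q+1$. On a cell where some $R$ term survives, both $H$
terms survive. On the other cells $v_1=0$. So~\eqref{eq:transport} holds for
$\Delta_q$ as well, and $\Delta_q$ vanishes on all but finitely many cells.
Integrating in $z$, using~\eqref{eq:G} and letting $\tau\downarrow0$, we get
\[
\E V'(W)[\Delta_q]\le\sum_i\omega_i\Psi_i .
\]
Let $q\to\infty$. By~\eqref{eq:Psidot} and $\Psi_i\ge0$,
\[
\dot\Psi\le\frac3T\Psi+3d\sum_{\nu(i)\ge1}\sigma_i\Psi_i ,
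\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:mass}
If $\nu(i)\ge1$ or $t=0$, then
$\Psi_i(t)\le4N\big(2^{-\nu(i)}\Lambda^3s\big)$.
\end{lemma}

\begin{proof}
Put $S_i=2^{-\nu}\Lambda^3s$, and write $p(z,\eta)=JW(t)(z)$ on the cell. The
first term of~\eqref{eq:W} is either absent or equal to $sY\xi$. So
Lemma~\ref{lem:packets}(b) and~\eqref{eq:Pi} give
\[
|p|+|\partial_zp|\le5\Lambda^2\,2^{-\nu}s\le S_i\quad\text{for }\eta\in2\B .
\]
Divide the cell into intervals $I$ of length $h^2$, and fix $z_0\in I$. For
$z\in I$ and $|p'|\le hS_i$, define the affine map
\[
\varphi(\eta)=\eta+\Pi^+(z_0)\big(p(z,\eta)-p(z_0,\eta)-p'\big).
\]
Then $p(z,\eta)=p(z_0,\varphi(\eta))+p'$. On $\B$,
\[
|\varphi(\eta)-\eta|\le\|\Pi^+\|\,2hS_i\le\frac4\Lambda\le\frac1{4d}.
\]
Since $\B$ contains the unit ball of $\R^{2d}$, Lemma~\ref{lem:affine}(b)
applies. With $\eta'=(1+\frac1{4d})\eta$, it gives
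\[
\E G\big(z,p(z,\eta)\big)\le4\,\E G\big(z,p(z_0,\eta')+p'\big).
\]
Average over $z\in I$ and $|p'|\le hS_i$. For each $\eta'$, the average of $G$
on the right is its mean over a box of size $S_i$, so it is at most $N(S_i)$.
Summing over $I$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:steer}
We have $N(S)\le\Lambda^{13}\sup\Psi(T)$, where the supremum is over
$j\in\mathbb Z$ and $|\xi|\le1$.
\end{lemma}

\begin{proof}
Take a box of size $S$, with interval $I$ and with ball centered at $p_0$. Fix
$z_0\in I$ and choose $j$ with $|z_0-j|\le\frac12$. Let $Y^+$ be the right
inverse for $Y$ at $z_0$ given by Lemma~\ref{lem:packets}(c). Let $p'$ be
uniform on the ball $|p'|\le2hS$, independent of the $\eta_i$, and put
\[
\xi=s^{-1}e^{-TM}Y^+(p_0+p').
\]
By~\eqref{eq:flows}, $|\xi|\le2\Lambda^{-34}S/s\le1$.

At time $T$, the first term of~\eqref{eq:W} has Taylor coefficients $p_0+p'$
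at $z_0$. Hence, for $z\in I$, Lemma~\ref{lem:packets}(b) and~\eqref{eq:Pi}
give
\[
|JW(T)(z)-p_0-p'|\le2\Lambda^2h^2S+2\Lambda^2s\le hS .
\]
Fix $z$ and the $\eta_i$, and apply Lemma~\ref{lem:affine}(c) to the affine
map $p'\mapsto JW(T)(z)-p_0$. The mean of $G(z,JW(T)(z))$ over $p'$ is then at
least $3^{-k-1}$ times the mean of $G(z,\cdot)$ over the ball of the box.
Integrate over $I$, and discard the rest of the line using $G\ge0$. It follows
that the mean of $G$ over the box is at most $3^{k+1}h^{-2}\sup\Psi(T)$.
Finally, $3^{k+1}h^{-2}\le\Lambda^{13}$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:lower}
Let $a,b,c$ be polynomials with $a>0$ on $[0,1]$. There is a constant
$C=C(a,b,c)$ such that, if a local functional of order $k\ge1$
satisfies~\eqref{eq:L}, then
\[
\lambda\le Ck^2 .
\]
In particular, this bound holds whenever~\eqref{eq:plant} has a kernel-free
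certificate of order $k$.
\end{theorem}

\begin{proof}
Suppose that~\eqref{eq:m} holds. We have
$T\sigma_i\le(5/4)^{\nu(i)+1}Km$ and $\Lambda^3s=\Lambda^{-30}S$. So
Lemmas~\ref{lem:growth} and~\ref{lem:mass} give, for all $j$ and $\xi$,
\[
\Psi(T)\le e^3(8+30dKm)\sum_{\nu\ge0}\big(\tfrac54\big)^\nu
N\big(2^{-\nu}\Lambda^{-30}S\big).
\]
The factor before the sum is at most $\Lambda$. By Lemma~\ref{lem:steer},
\begin{equation}\label{eq:rec}
N(S)\le\Lambda^{14}\sum_{\nu\ge0}\big(\tfrac54\big)^\nu
N\big(2^{-\nu}\Lambda^{-30}S\big)
\end{equation}
for $0<S\le S_0$.

Since $V$ is Lipschitz and $V(0)=0$, the quantity $\Psi(T)/S$ is bounded
uniformly in $j$, $\xi$ and $S$. By Lemma~\ref{lem:steer} again,
\[
\Theta:=\sup_{0<S\le S_0}N(S)/\sqrt S<\infty .
\]
Substituting in~\eqref{eq:rec},
\[
\Theta\le\Lambda^{14}\Lambda^{-15}\sum_{\nu\ge0}
\Big(\frac5{4\sqrt2}\Big)^\nu\Theta\le\frac9\Lambda\,\Theta .
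\]
Thus $\Theta=0$, and Lemma~\ref{lem:mass} gives $\Psi(0)=0$. But $W(0)\ne0$
almost surely, so $\Psi(0)>0$ by~\eqref{eq:L}.

Hence~\eqref{eq:m} fails, and $\delta^2\sqrt\lambda<L_0k+1$. The theorem holds
with $C=(L_0+1)^2\delta^{-4}$.
\end{proof}

\section{OUTPUT FEEDBACK SYNTHESIS WITHOUT KERNELS}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight up to the constant. We
return to the variable $x$ and assume $n\ge1$. In this section $C$ and
$\epsilon$ denote positive constants which may depend on the plant and may
change from line to line.

The operator $\A_0$ is self-adjoint in $L_2(0,1)$ with the weight
$\varrho=a^{-1}\exp\int_0^xb/a$. Let $\mu_1>\mu_2>\cdots$ be its eigenvalues
and $\phi_i$ its orthonormal eigenfunctions. Note that $\phi_i'(1)\ne0$. Write
$v_i$ for the coefficient of $\phi_i$ in a function $v$. Fix $\omega>\mu_1$,
and let $X_l$ be the space with norm
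\[
\|v\|_l^2=\sum_i(\omega-\mu_i)^lv_i^2 .
\]
By elliptic regularity, $X_l$ is a closed subspace of the Sobolev space $H^l$
with an equivalent norm. It contains $C_c^l(0,1)$.

\subsection{Observer Design}

\begin{lemma}\label{lem:obs}
There are $O=\sum_{i\le n}o_i\phi_i$ and a quadratic local functional $V$ of
order $n$, equivalent to $\|\cdot\|_n^2$ on $X_n$, such that
\[
V'(e)\big[\A e+Oe_x(1)\big]\le-\|e\|_{n+1}^2\quad\text{for }e\in X_{n+2}.
\]
\end{lemma}

\begin{proof}
Let $A_u=\operatorname{diag}(\mu_1,\dots,\mu_n)$, and let $C_u$ be the row
$(\phi_i'(1))_{i\le n}$. This pair is observable. Choose $o\in\R^n$ such that
$A_o=A_u+oC_u$ is Hurwitz, and $Q>0$ such that $A_o^TQ+QA_o=-I$. Write
$\dot e=\A e+Oe_x(1)$, $\bar e=(e_1,\dots,e_n)$ and
$e^s=\sum_{i>n}e_i\phi_i$.

For the stable modes, let $q(\mu)=\prod_{i\le n}(\mu_i-\mu)$ and
\[
V_1(e)=\sum_iq(\mu_i)e_i^2 .
\]
On $X_n$ this is a local functional of order $n$, since it is a linear
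combination of the sums
\begin{align*}
\sum_i\mu_i^{2l}e_i^2&=\int_0^1\varrho\,(\A^le)^2dx,\\
\sum_i\mu_i^{2l+1}e_i^2&=\int_0^1\varrho
\big[(c+\lambda)(\A^le)^2-a(\partial_x\A^le)^2\big]dx
\end{align*}
with exponents at most $n$. We have $q(\mu_i)=0$ for $i\le n$. For $i>n$,
$q(\mu_i)$ is comparable to $(\omega-\mu_i)^n$, and $-\mu_i$ to
$\omega-\mu_i$. So $V_1$ is equivalent to $\|e^s\|_n^2$, and
\[
V_1'(e)[\dot e]=2\sum_{i>n}\mu_iq(\mu_i)e_i^2\le-\epsilon\|e^s\|_{n+1}^2 .
\]

For the unstable modes, let $\Omega(x)$ be the matrix with columns
$D^{n-1}\phi_i(x)$, $i\le n$. The $\phi_i$ are analytic and linearly
independent, so their Wronskian is not identically zero. Thus $\Omega$ is
invertible on some closed interval $I\subset(0,1)$. Take a continuous
$\vartheta\ge0$ supported in $I$ with integral one, and set
\[
V_2(e)=\int_I\vartheta\,\big|Q^{1/2}\Omega^{-1}D^{n-1}e\big|^2dx .
\]
On $I$ we have
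\begin{align*}
\Omega^{-1}D^{n-1}e&=\bar e+\Omega^{-1}D^{n-1}e^s,\\
\Omega^{-1}D^{n-1}\dot e&=A_o\bar e+o\,e^s_x(1)+\Omega^{-1}D^{n-1}\A e^s .
\end{align*}
Since $n+1\ge2$, every term containing $e^s$ is bounded in $L_2(I)$ by
$C\|e^s\|_{n+1}$. Young's inequality gives
\[
V_2'(e)[\dot e]\le-\tfrac12|\bar e|^2+C\|e^s\|_{n+1}^2 .
\]
The first identity also gives $|\bar e|^2\le C(V_1(e)+V_2(e))$. Adding a large
multiple of $V_1$ to $V_2$ and rescaling proves the lemma.
\end{proof}

\subsection{Output Feedback}

\begin{theorem}\label{thm:upper}
If~\eqref{eq:plant} has $n\ge1$ unstable modes, then it has a kernel-free
certificate of order $n$ with a finite-dimensional linear controller. The
functional is
\[
\mathcal V(w,\chi)=V(w-\Xi\chi)+\chi^TQ_c\chi ,
\]
where $V$ is given by Lemma~\ref{lem:obs}, $\Xi$ is a row of smooth functions
and $Q_c>0$. For $f=0$ it satisfies
$\dot{\mathcal V}\le-\epsilon\mathcal V$ whenever $w-\Xi\chi\in X_{n+2}$. The
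closed loop is exponentially stable in $L_2$ and has finite $L_2$-gain from
$f$ to $w$.
\end{theorem}

\begin{proof}
Let $\psi_0$ solve $\A\psi_0=\omega\psi_0$ with $\psi_0'(0)=0$ and
$\psi_0(1)=1$. For $1\le l\le n$ let $\psi_l=(\A_0-\omega)^{-1}\psi_{l-1}$.
Generate the input by
\[
u=\zeta_0,\qquad \dot\zeta_l=\omega\zeta_l+\zeta_{l+1}\quad(0\le l\le n),
\]
where $\zeta_{n+1}=\tilde u$ is a new input. Then
$v=w-\sum_{l=0}^n\zeta_l\psi_l$ satisfies
\[
v_t=\A_0v+g\tilde u+f,\qquad g=-\psi_n\in X_{2n}.
\]
Green's formula gives
\[
(\omega-\mu_i)(\psi_0)_i=-\varrho(1)a(1)\phi_i'(1)\ne0,
\]
so $g_i\ne0$ for all $i$.

For an integer $n_1>n$, add the controller states
\[
\dot{\hat v}_i=\mu_i\hat v_i+g_i\tilde u-o_ie_x(1),\qquad i\le n_1,
\]
where $o_i=0$ for $i>n$ and $e=v-\sum_{i\le n_1}\hat v_i\phi_i$. With
$\chi=(\zeta_0,\dots,\zeta_n,\hat v)$, this has the form $e=w-\Xi\chi$. Hence
$e_x(1)=y-\Xi'(1)\chi$ is available to the controller. Moreover,
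\[
e_t=\A_0e+Oe_x(1)+\tilde g\tilde u+f,\qquad
\tilde g=\sum_{i>n_1}g_i\phi_i .
\]

Let $\chi_1$ consist of $\zeta_0,\dots,\zeta_n,\hat v_1,\dots,\hat v_n$, and
$\chi_2$ of the remaining states. By the Hautus test, $\chi_1$ is controllable
from $\tilde u$. Choose a stabilizing linear feedback from $\chi_1$ to
$\tilde u$, independent of $n_1$. For $f=0$, $e\in X_{n+2}$ and a suitable
$Q_1>0$, we obtain
\begin{align*}
\tfrac{d}{dt}V(e)&\le-\|e\|_{n+1}^2+C\|\tilde g\|_n\|e\|_{n+1}|\chi_1|,\\
\tfrac{d}{dt}\chi_1^TQ_1\chi_1&\le-|\chi_1|^2+C\|e\|_{n+1}^2,\\
\tfrac{d}{dt}|\chi_2|^2&\le-|\mu_{n+1}||\chi_2|^2+C|\chi_1|^2,
\end{align*}
with $C$ independent of $n_1$. Set
\[
\mathcal V=V(e)+\epsilon_1\chi_1^TQ_1\chi_1+\epsilon_2|\chi_2|^2 .
\]
Choose $\epsilon_1$ small, then $\epsilon_2$ small, and then $n_1$ so large
that $\|\tilde g\|_n$ is small. This gives
$\dot{\mathcal V}\le-\epsilon\mathcal V$. Since $\mathcal V(w,0)=V(w)$,
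Definition~\ref{def:cert} is satisfied.

In the coordinates $(e,\chi)$ with $e\in L_2$, the closed-loop generator is
$\operatorname{diag}(\A_0,0)$ plus a perturbation of relative bound zero. Such
an operator has compact resolvent and generates an analytic semigroup, whose
growth bound equals its spectral bound~\cite[III.2.10, IV.3.12]{EN}. Because
$O,\tilde g\in X_n$, every eigenvector has $e\in X_{n+2}$. Applying
$\dot{\mathcal V}\le-\epsilon\mathcal V$ to its real and imaginary parts and
adding shows that the eigenvalue has real part at most $-\epsilon/2$. The
semigroup is therefore exponentially stable. The finite $L_2$-gain follows
from Young's convolution inequality.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

The first example of~\cite{GP15} is $w_t=w_{xx}+\lambda w+f$. The largest
values reported there for the boundary conditions~\eqref{eq:plant} are
$\lambda=4.88$ without kernels and $\lambda=21.97$ with kernels, at degree
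$11$. Here $\mu_i=\lambda-(i-\frac12)^2\pi^2$. By Theorem~\ref{thm:upper},
order $k$ suffices for every unstable plant of this family with
\[
\lambda<\big(k+\tfrac12\big)^2\pi^2 .
\]
For $k=1,2,3$ these limits are approximately $22.2$, $61.7$ and $120.9$. Thus
one derivative, with a different controller, already covers the range reported
with kernels. By Theorem~\ref{thm:lower}, no Lipschitz density and no
controller~\eqref{eq:ctrl} can raise these limits by more than an absolute
factor.

The second example of~\cite{GP15} has the diffusion coefficient $x^3-x^2+2$,
and both theorems apply to it. Since~\eqref{eq:L} involves only compactly
supported states, Theorem~\ref{thm:lower} also applies to the Dirichlet,
Neumann and Robin variants considered there.

\section{CONCLUSIONS}

For boundary output feedback of a scalar one-dimensional parabolic PDE with
fixed polynomial coefficients, the least order of a kernel-free certificate
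lies between $\sqrt{\lambda/C}$ and $n(\lambda)$ for large $\lambda$. It is
therefore comparable to the number of unstable modes, whether the density is
required to be quadratic or only Lipschitz. The constant $C$ given by the
proof is very large, and we have not determined the best one. The lower bound
does not address full-state feedback, time-varying functionals or functionals
defined by a maximum over $x$. It also does not address higher space
dimensions, where the proof of Lemma~\ref{lem:G} does not apply.

\section*{APPENDIX}

\begin{proof}[Lemma~\ref{lem:G}]
Take $r$ so small that $F$ is defined for $|p|_\infty\le r$ and the first
inequality in~\eqref{eq:L} holds. Let $L$ be the Lipschitz constant of $F$ for
the maximum norm. Call $w\in W^{k,\infty}(0,x)$ \emph{admissible} if it
vanishes on $(0,\frac1{16}]$ and $|w^{(k)}|\le r$ almost everywhere. Its lower
derivatives are then also bounded by $r$. We say that $w$ \emph{reaches}
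$q\in\R^k$ if $D^{k-1}w(x)=q$. For $x\in[\frac18,\frac78]$, define
\[
U(x,q)=\inf\int_0^xF\big(x',D^kw(x')\big)dx',
\]
where the infimum is over admissible $w$ which reach $q$. By Hermite
interpolation there is an $r_2>0$, independent of $x$, such that every $q$
with $|q|_\infty\le2r_2$ is reached.

We claim that $U$ is locally Lipschitz on
$(\frac18,\frac78)\times\{|q|_\infty<r_2\}$. Let $q\ne q'$ lie in this cube,
with $\tau=|q'-q|_\infty/r_2\le1$. Suppose $w$ reaches $q$ and $\tilde w$
reaches $q+(q'-q)/\tau$. Then $(1-\tau)w+\tau\tilde w$ is admissible and
reaches $q'$, and its cost differs from that of $w$ by at most $2Lr\tau$. This
gives the Lipschitz bound in $q$. Next, shortening the interval by $\tau$, or
extending it by $\tau$ with $w^{(k)}=0$, changes the point reached by at most
$r\tau$ and the cost by at most $Lr\tau$. This gives the bound in $x$.

Also $U(x,0)=0$. Indeed, $w=0$ has cost zero. Any admissible $w$ which reaches
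$0$ extends by zero to a compactly supported function in $W^{k,\infty}(0,1)$.
Its cost is nonnegative by~\eqref{eq:L}, mollification and dominated
convergence.

Take $0<r_1<\min\{r,r_2\}$. For $p=(p_0,\dots,p_k)$, write
$q=(p_0,\dots,p_{k-1})$ and $q^+=(p_1,\dots,p_k)$, and set
\[
G_0(x,p)=F(x,p)-\limsup_{\tau\downarrow0}
\frac{U(x+\tau,q+\tau q^+)-U(x,q)}{\tau}.
\]
This function is bounded and Borel. An admissible function which reaches $q$
can be extended with $w^{(k)}=p_k$. It then reaches $q+\tau q^++O(\tau^2)$ at
$x+\tau$, at the additional cost $\tau F(x,p)+o(\tau)$. Hence $G_0\ge0$.

Finally, let $w$ be as in the lemma. The function
$x\mapsto U(x,D^{k-1}w(x))$ is Lipschitz, and its derivative is
$(F-G_0)(x,D^kw(x))$ almost everywhere. It vanishes at $\frac14$ and at
$\frac34$. Integration gives the result.
\end{proof}

\begin{proof}[Lemma~\ref{lem:packets}]
The constants $C_1,C_2,C_3$ below depend only on $a,b,c$. We take
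$\delta\le\frac18$, so that $\gamma\ge m\ge L_0k$. For large $L_0$ this gives
$m\ge k+3$ and the stated inequalities for $\gamma$ and $\Lambda$.

\emph{The transformed operator.} Put $\hbar=1/(\gamma\delta)$, $t=\delta z$
and $\tau=\tanh t$. By~\eqref{eq:dx},
\begin{align*}
\frac{\A}{\gamma^2\cosh^4t}={}&16a\Big(\hbar\partial_z-\tau+\frac{2\tau}\gamma\Big)
(\hbar\partial_z-\tau)\\
&+\frac{4b}{\gamma\cosh^2t}(\hbar\partial_z-\tau)
+\frac{1+c/\gamma^2}{\cosh^4t}.
\end{align*}
Thus $\A=P_2(\hbar\partial_z)^2+P_1\hbar\partial_z+P_0$, where
$P_l=\gamma^2(\cosh t)^4q_l(t)$. The $q_l$ are holomorphic and bounded on the
strip $|\operatorname{Im}t|\le1$, uniformly in $\gamma\ge1$. For real $t$ they
are real, $q_2\ge16\alpha$, and
\[
q_0=16a\tau^2+(1-\tau^2)^2+O(1/\gamma).
\]
So $q_0$ is bounded below by a positive constant once $L_0$ is large. Put
$\sigma_j=P_0(j)$. On the complex disc $|z-j|\le3$,
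\begin{equation}\label{eq:coef}
|P_l(z)|\le C_1\sigma_j,\qquad |P_l(z)-P_l(j)|\le C_1\delta\sigma_j .
\end{equation}
For small $\delta$ this gives the bounds on $\sigma_{j+1}/\sigma_j$. From now
on we translate $z$ so that $j=0$, and write $\sigma=\sigma_j$. All estimates
are uniform in $j$.

Let $\kappa=0$ in the growing case, and $\kappa=(P_0(0)/P_2(0))^{1/2}$ in the
neutral case. Then $\kappa$ is bounded in terms of $a,b,c$. Set
\[
E(z)=e^{\iu\kappa z/\hbar},\qquad
\mu=P_0(0)+\iu\kappa P_1(0)-\kappa^2P_2(0).
\]
In the growing case $\mu=\sigma$, and in the neutral case $\mu$ is purely
imaginary. Conjugation by $E$ replaces $\hbar\partial_z$ with
$\hbar\partial_z+\iu\kappa$. Hence, by~\eqref{eq:coef},
\[
\mathcal D:=\sigma^{-1}E^{-1}(\A-\mu)E
=\beta_2(\hbar\partial_z)^2+\beta_1\hbar\partial_z+\beta_0,
\]
with $|\beta_2|,|\beta_1|\le C_2$ and $|\beta_0|\le C_2\delta$ on $|z|\le3$.
Since $\hbar m\le\delta$, Cauchy's estimates give
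\begin{equation}\label{eq:cauchy}
\sup_{|z|\le\rho-1/m}|\mathcal Dg|\le C_3\delta\sup_{|z|\le\rho}|g|
\end{equation}
for holomorphic $g$ and $2\le\rho\le3$. We now fix $\delta$ so small that, in
addition, $KC_3\delta\le\theta$.

\emph{The triples.} For $0\le i\le k$ and $0\le l\le m$, let
\[
g_{i,l}=(K\mathcal D)^l\big[(1-z^2)^{3m}z^i\big].
\]
Applying~\eqref{eq:cauchy} $l$ times gives
\begin{equation}\label{eq:gil}
|g_{i,l}|\le\theta^l10^{3m}3^k\quad\text{on }|z|\le2 .
\end{equation}
Each $g_{i,l}$ vanishes at $\pm1$ to order at least $3m-2l\ge k+3$. So its
restriction to $[-1,1]$, extended by zero, is of class $C^{k+2}$. Identify
$\R^d$ with $\mathbb C^{(k+1)m}$, and use these extensions to define
\begin{align*}
Z\eta&=\operatorname{Re}\Big(E\sum_{i\le k}\sum_{l<m}\eta_{i,l}\,g_{i,l}\Big),\\
R\eta&=K^{-1}\operatorname{Re}\Big(E\sum_{i\le k}\eta_{i,m-1}\,g_{i,m}\Big).
\end{align*}
The operator $\A$ has real coefficients on the real line, and
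\[
\A(Eg_{i,l})=\mu Eg_{i,l}+(\sigma/K)Eg_{i,l+1}.
\]
Thus (a) holds with $M=\mu I+(\sigma/K)\mathsf S$, where $\mathsf S$ is the
truncated shift in the index $l$. Here we use that $\|\mathsf S\|\le1$, and
that multiplication by an imaginary number is skew-symmetric on $\R^d$.

\emph{The bounds.} We have $1/\hbar\le2m/\delta$. Put
$\rho_0=\max\{1,2\kappa/\delta\}$. At a real point, the absolute values of the
Taylor coefficients of $E^{\pm1}$ up to order $k+2$ sum to
\begin{equation}\label{eq:E}
\sum_{i\le k+2}\frac{(\kappa/\hbar)^i}{i!}\le\rho_0^{k+2}e^m\le e^{2m},
\end{equation}
provided $L_0\ge3\ln\rho_0$. At a point of $[-1,1]$, every Taylor coefficient
of $g_{i,l}$ is bounded by the right side of~\eqref{eq:gil}. Multiplying these
bounds and using $k\le m$ proves (b) with an absolute $C_0$. It also bounds
$Z$ and $R$ in $C_b^{k+2}$ uniformly in $j$.

For (c), let $z_0\in[-\frac12,\frac12]$ and $p\in\R^{k+1}$. Define
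$\eta_{i,0}$ by requiring that $\sum_i\eta_{i,0}z^i$ be the Taylor polynomial
of degree $k$ at $z_0$ of
\[
E(z)^{-1}(1-z^2)^{-3m}\sum_{i\le k}p_i(z-z_0)^i ,
\]
and set the other entries of $\eta$ to zero. Then $\eta$ is linear in $p$, and
$(JZ\eta)(z_0)=p$. On $|z-z_0|\le\frac14$ we have $|1-z^2|\ge\frac7{16}$, so
the $i$th Taylor coefficient of $(1-z^2)^{-3m}$ is at most $4^i(16/7)^{3m}$.
Re-expanding about the origin multiplies the sum of the absolute values of the
coefficients by at most $2^k$. Together with~\eqref{eq:E}, this gives
$|\eta|\le C_0^m|p|$ with an absolute $C_0$.
\end{proof}

\begin{proof}[Lemma~\ref{lem:affine}]
If $\varphi$ is invertible, then $\varphi(\eta)$ is uniform on $\varphi(\B)$.
This gives (a). Suppose $\varphi-\mathrm{id}$ maps $\B$ into $\epsilon\B$,
where $\epsilon<1$. By symmetry, its linear part has norm at most $\epsilon$
in the norm whose unit ball is $\B$. So $\varphi$ is invertible, and
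\[
(1-\epsilon)\B\subset\varphi(\B)\subset(1+\epsilon)\B .
\]
The first inclusion holds because, for $y\in(1-\epsilon)\B$, the map
$\eta\mapsto y-(\varphi(\eta)-\eta)$ is a contraction of $\B$ into itself. The
volumes of the outer and inner bodies have the ratio
$((1+\epsilon)/(1-\epsilon))^D$. This is at most $4$ for
$\epsilon=\frac1{2D}$, and equals $3^D$ for $\epsilon=\frac12$. Comparing the
uniform densities proves (b) and (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} G.~Bastin and J.-M.~Coron. On boundary feedback stabilization of
non-uniform linear $2\times2$ hyperbolic systems over a bounded interval.
\emph{Systems \& Control Letters}, 60:900--906, 2011.

\bibitem{Crum} M.~M.~Crum. Associated Sturm--Liouville systems.
\emph{Quarterly Journal of Mathematics}, 6:121--127, 1955.

\bibitem{Cur} R.~F.~Curtain. Finite-dimensional compensator design for
parabolic distributed systems with point sensors and boundary input.
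\emph{IEEE Transactions on Automatic Control}, 27(1):98--104, 1982.

\bibitem{EN} K.-J.~Engel and R.~Nagel. \emph{One-Parameter Semigroups for
Linear Evolution Equations}. Springer, 2000.

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov. \emph{Controllability of
Evolution Equations}. Seoul National University, 1996.

\bibitem{GP15} A.~Gahlawat and M.~M.~Peet. Output feedback control of
inhomogeneous parabolic PDEs with point actuation and point measurement using
SOS and semi-separable kernels. arXiv:1503.06982, 2015.

\bibitem{GP17} A.~Gahlawat and M.~M.~Peet. A convex sum-of-squares approach to
analysis, state feedback and output feedback control of parabolic PDEs.
\emph{IEEE Transactions on Automatic Control}, 2017. arXiv:1507.05888.

\bibitem{Hay} A.~Hayat. Boundary stability of 1-D nonlinear inhomogeneous
hyperbolic systems for the $C^1$ norm. \emph{SIAM Journal on Control and
Optimization}, 57(6):3603--3638, 2019.

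\bibitem{Kar} I.~Karafyllis. Lyapunov-based boundary feedback design for
parabolic PDEs. arXiv:1905.01701, 2019.

\bibitem{KS} M.~Krstic and A.~Smyshlyaev. \emph{Boundary Control of PDEs: A
Course on Backstepping Designs}. SIAM, 2008.

\bibitem{LP} H.~Lhachemi and C.~Prieur. Finite-dimensional observer-based
boundary stabilization of reaction-diffusion equations with either a Dirichlet
or Neumann boundary measurement. arXiv:2108.10664, 2021.

\bibitem{PIE} M.~M.~Peet. A partial integral equation (PIE) representation of
coupled linear PDEs and scalable stability analysis using LMIs.
arXiv:1812.06794, 2018.

\bibitem{Ran} A.~Rantzer. A dual to Lyapunov's stability theorem.
\emph{Systems \& Control Letters}, 42(3):161--168, 2001.

\bibitem{VAP} G.~Valmorbida, M.~Ahmadi, and A.~Papachristodoulou.
Semi-definite programming and functional inequalities for distributed
parameter systems. arXiv:1403.6882, 2014.

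\bibitem{Wil} J.~C.~Willems. Dissipative dynamical systems, Part I: General
theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem{Zel} T.~I.~Zelenyak. Stabilization of solutions of boundary value
problems for a second order parabolic equation with one space variable.
\emph{Differential Equations}, 4:17--22, 1968.

\end{thebibliography}
\end{document}
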